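\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\eex}{\widehat{\mathcal{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\frob}[1]{\norm{#1}_F}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\cnorm}[1]{\norm{#1}_{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Sample Complexity of Low-Rank Adaptation:\\
A Short Proof Without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

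\begin{document}
\maketitle

\begin{abstract}
For Low-Rank Adaptation (LoRA) with a Lipschitz loss and quadratic growth of
the risk, Arunan (2026) bounds the excess risk of empirical risk minimization
by $O(rd\log n/n)$. That argument needs the entropy of low-rank matrices,
Dudley's integral, a critical radius and the local Rademacher theorem. We give
a proof that needs none of these. It bounds one exponential moment, using
Jensen's inequality, a half-space and a Gaussian integral. The resulting rate
is $O(d/n)$, so both the logarithm and the rank disappear. We also give short
proofs of the two companion results on Gaussian trace regression, the minimax
lower bound and the rank-selection dichotomy. The original statements are false
in some respects as printed. We identify the amendments and show why they are
needed.
\end{abstract}

\noindent\textbf{Keywords:} Low-rank adaptation, Fast rates, Vector
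contraction, Minimax bounds, Rank selection

\section{Introduction}

LoRA \citep{hu} fine-tunes a frozen $d\times d$ weight matrix by adding a
correction of rank at most $r$. \citet{arunan} studies how well this correction
can be learned from $n$ samples and states three theorems: an upper bound of
order $rd\log n/n$ for the empirical risk minimizer (ERM), a minimax lower
bound of order $rd/n$, and a dichotomy for the choice of $r$.

The upper bound is the one proved for general models, and its proof is the
heaviest. It covers the rank-$r$ matrices through Stiefel manifolds, applies
Dudley's integral globally and locally, solves a fixed-point inequality and
verifies a Bernstein condition. It then invokes the theorem of \citet{bbm},
which rests on Talagrand's concentration inequality. The main purpose of this
paper is to replace all of this by a direct computation.

\subsection{Contributions}

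\paragraph{Theorem~\ref{thm:upper} (Upper bound).}
Let $G$ be the product of the Lipschitz constants and the input radius, and
$\lambda_-$ the growth constant. With probability $1-\delta$, the excess risk
of the ERM is at most $G^2(9d+26\log(1/\delta))/(\lambda_- n)$. The proof is
Section~\ref{sec:upper}, and it quotes no result on empirical processes, metric
entropy or concentration. It also answers the first open question of
\citet{arunan}, which asks whether the factor $\log n$ can be removed.

\paragraph{Theorem~\ref{thm:lower} (Lower bound).}
In trace regression with noise variance $\sigma^2$, every estimator has expected
excess risk at least $\sigma^2rd/(2en)$ at some target of rank at most $r$. No
packing and no form of Fano's inequality is used.

\paragraph{Theorem~\ref{thm:rank} (Rank selection).}
In the same model, an ERM whose rank $r$ is at least that of the target has
excess risk of order $\sigma^2rd/n$, strictly increasing in $r$ for large $n$.
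We treat the ERM itself, whereas the earlier proof sketch treats a truncated
moment estimator.

\medskip
Each theorem differs from its printed counterpart, and the remark following it
explains how. In the upper bound, quadratic growth must hold where the ERM
lands, as the original proof tacitly assumes, and the coefficient of
$\log(1/\delta)$ must involve the curvature.

\subsection{Techniques and novelty}

We subtract a quadratic from the empirical process, as in the offset method of
\citet{lrs}, and compare its exponential moment with that of a linear Gaussian
process. A linear function minus a quadratic can be maximized explicitly over
\emph{all} matrices. The geometry of the rank constraint therefore never enters.

The comparison is an exponential form of the vector contraction inequality of
\citet{maurer}. Inequalities of this kind are known \citep{lei}. What we believe
to be new is its proof by a single half-space and the resulting rank-free fast
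rate. The other two proofs are applications of classical ideas, credited in
Section~\ref{sec:related}.

\subsection{Paper organization}

Sections~\ref{sec:setup} and~\ref{sec:main} give the setting and the statements.
Section~\ref{sec:examples} contains two counterexamples to the printed upper
bound. The three proofs, in Sections~\ref{sec:upper}--\ref{sec:rank}, can be
read independently. Sections~\ref{sec:related} and~\ref{sec:discussion} cover
earlier work and what is left open.

\section{Preliminaries and Setup}\label{sec:setup}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $\frob{\cdot}$,
$\opnorm{\cdot}$ for the Frobenius and operator norms. The $j$th largest
singular value is $\sigma_j(\cdot)$. The variables $\epsilon_i$ are uniform
signs and the $\gamma_i$ are standard Gaussian vectors in $\R^d$, independent of
each other and of the data. A standard normal variable $\zeta$ has distribution
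function $\Phi$, and $\kappa=\E|\zeta|=\sqrt{2/\pi}$.

\subsection{The LoRA class and the estimator}

The data $(x_i,y_i)$, $i\le n$, are i.i.d.\ with $x_i\in\R^d$. Given
$W_0\in\R^{d\times d}$ and $g:\R^d\to\R$, an adaptation $\Delta$ predicts
$f_\Delta(x)=g((W_0+\Delta)x)$. It ranges over the compact set
\[
 T_r=\{\Delta\in\R^{d\times d}:\ \rank\Delta\le r,\ \cnorm{\Delta}\le R\},
 \qquad 1\le r\le d.
\]
Here $\cnorm{\cdot}$ is either the nuclear or the Frobenius norm. The first
gives the products $BA$ with $\frob{B}\frob{A}\le R$. Both sets appear in
\citet{arunan}, and our proofs cover both.

For a loss $\ell$ and a target $\Delta^*$, define the excess loss and the
population and empirical excess risks by
\[
 D_i(\Delta)=\ell(f_\Delta(x_i),y_i)-\ell(f_{\Delta^*}(x_i),y_i),\qquad
 \ex(\Delta)=\E D_1(\Delta),\qquad
 \eex(\Delta)=\frac1n\sum_{i=1}^nD_i(\Delta).
\]
An ERM $\hat\Delta_r$ is any measurable minimizer of $\eex$ over $T_r$.

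\subsection{Assumptions}

\begin{assumption}[Lipschitz loss]\label{a:loss}
For each $y$, the function $\ell(\cdot,y)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Inputs and model]\label{a:input}
The function $g$ is $L_g$-Lipschitz, and $\norm{x_i}\le\rho$ almost surely.
\end{assumption}

\begin{assumption}[Realizability]\label{a:real}
The target $\Delta^*$ belongs to $T_r$.
\end{assumption}

\begin{assumption}[Quadratic growth]\label{a:growth}
There are $\lambda_->0$ and a neighborhood $\U$ of $\Delta^*$ such that
$\ex(\Delta)\ge\lambda_-\frob{\Delta-\Delta^*}^2$ on $T_r\cap\U$.
\end{assumption}

These are the four assumptions of \citet{arunan}, less the parts we do not
need, notably the bound $0\le\ell\le M$ and the upper quadratic bound on $\ex$.
We put $G=LL_g\rho$.

\subsection{Trace regression}

The lower bound and the rank-selection theorem concern the model
\[
 y_i=\ip{X_i}{W_0+\Delta^*}+\xi_i,
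\]
where the $X_i\in\R^{d\times d}$ have i.i.d.\ standard normal entries and the
$\xi_i\sim N(0,\sigma^2)$, $\sigma>0$, are independent noise. The predictor is
$\ip{X}{W_0+\Delta}$ and the loss is $\frac12(z-y)^2$. Hence
$\ex(\Delta)=\frac12\frob{\Delta-\Delta^*}^2$.

\section{Main Results}\label{sec:main}

\subsection{Upper bound}

\begin{theorem}[Excess risk of the ERM]\label{thm:upper}
Let Assumptions~\ref{a:loss}--\ref{a:real} hold, let $\delta\in(0,1)$, and put
$q=9d+26\log(1/\delta)$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:growth}, with probability at least
$1-\delta$, every ERM that lies in $\U$ satisfies
\[
 \ex(\hat\Delta_r)\le\frac{G^2}{\lambda_-}\cdot\frac qn .
\]
If $\U\supseteq T_r$, this applies to every ERM, and
$\E\,\ex(\hat\Delta_r)\le 9G^2d/(\lambda_-n)$.
\item[(b)] Without Assumption~\ref{a:growth}, with probability at least
$1-\delta$, every ERM satisfies $\ex(\hat\Delta_r)\le2RG\sqrt{q/n}$.
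\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the printed upper bound]\label{rem:upper}
Put $B=L_g^2\rho^2/\lambda_-$ and $\Lambda=\log(nR^2/\lambda_-)$. Theorem~1 of
\citet{arunan} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
 \ex(\hat\Delta_r)\le 2^{15}L^2B^2\,\frac{rd\Lambda}{n}
 +32M^2\,\frac{\log(1/\delta)}{n}.
\end{equation}

\emph{The neighborhood.} The original proof derives the Bernstein condition on
$\U$ and applies it on all of $T_r$, so it treats the case $\U\supseteq T_r$.
For general $\U$, the words ``that lies in $\U$'' cannot be deleted
(Example~\ref{ex:local}). They are harmless when $\Delta^*$ is the only
minimizer of the risk in $T_r$. Then $\ex\ge\omega>0$ on $T_r\setminus\U$ by
compactness, so growth holds throughout $T_r$ with constant
$\min\{\lambda_-,\omega/(4R^2)\}$.

\emph{The constants.} Our bound equals $L^2Bq/n$. Suppose that $B,\Lambda\ge1$.
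Then it is smaller than \eqref{eq:printed} whenever
$\delta\ge e^{-1000Brd\Lambda}$, and for every $\delta$ if $L^2B\le M^2$.
Outside these cases \eqref{eq:printed} can fail (Example~\ref{ex:tail}). Some
such normalization is unavoidable. The quantity $\Lambda$ can be negative, and
replacing $g$ by $cg$ and $\ell(z,y)$ by $\ell(z/c,y)$ multiplies $L^2B^2$ by
$c^2$ without changing the problem.
\end{remark}

\subsection{Lower bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
In trace regression, let $n\ge1$ and $1\le r\le d$. For every matrix-valued
estimator $\hat\Delta$ there is a target with $\rank\Delta^*\le r$ and
$\frob{\Delta^*}^2=\sigma^2rd/n$ such that
\[
 \E\,\ex(\hat\Delta)\ge\frac{\sigma^2rd}{2en}.
\]
\end{theorem}

\begin{remark}[Which rank appears]
These targets lie in $T_r$ once $n\ge\sigma^2r^2d/R^2$, and
$n\ge\sigma^2rd/R^2$ suffices for the Frobenius ball. Theorem~2 of
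\citet{arunan} claims the order $rd/n$ even for targets of rank $r^*<r$,
although its proof uses targets of rank $r$. For targets in $T_{r^*}$ this is
false when $r/r^*$ is large. Indeed $\hat\Delta_{r^*}$ takes values in $T_r$,
and by Theorem~\ref{thm:rank}(a) its risk is $O(\sigma^2r^*d/n)$ for large $n$.
\end{remark}

\subsection{Rank selection}

\begin{theorem}[Rank selection for the ERM]\label{thm:rank}
In trace regression, let $\Delta^*$ have rank $r^*\ge1$ and
$\cnorm{\Delta^*}\le R$. Put $k=\max\{r,r^*\}$ and
$\beta_r=\sum_{j>r}\sigma_j(\Delta^*)^2$.
\begin{enumerate}
\item[(a)] If $n\ge800kd$, then
\[
 \tfrac12\beta_r\le\E\,\ex(\hat\Delta_r)
 \le4\beta_r+320\,\frac{\sigma^2kd}{n}+4R^2e^{-n/60}.
\]
\item[(b)] If $r\ge r^*$, $n\ge rd$ and
$\cnorm{\Delta^*}+\sigma r\sqrt{d/n}\le R$, then
$\E\,\ex(\hat\Delta_r)\ge\sigma^2rd/(2000n)$.
\item[(c)] If $r\ge r^*$ and $\cnorm{\Delta^*}<R$, then
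\[
 \lim_{n\to\infty}\frac{2n}{\sigma^2}\,\E\,\ex(\hat\Delta_r)
 =r^*(2d-r^*)+\sum_{j=1}^{r-r^*}\E\,\sigma_j(\Gamma')^2,
\]
where $\Gamma'$ is a standard Gaussian matrix of size $(d-r^*)\times(d-r^*)$.
\end{enumerate}
\end{theorem}

Suppose that $\cnorm{\Delta^*}<R$ and $n$ is large. By (a) and (b), the expected
excess risk is $\Theta(\beta_r)$ for $r<r^*$ and $\Theta(\sigma^2rd/n)$ for
$r\ge r^*$. By (c), it increases strictly with $r$ from $r^*$ onward. Thus $r^*$
is the unique best rank.

\begin{remark}[The model]
Theorem~3 of \citet{arunan} states the dichotomy under boundedness and Lipschitz
assumptions alone. A constant loss satisfies these and has zero excess risk, so
a model must be specified. We use trace regression, which is where the original
proof takes place, and we make explicit the need for room inside the norm ball.
\end{remark}

\section{Worked Examples: Two Necessary Amendments}\label{sec:examples}

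In both examples $d=r=R=1$, $x=1$, $W_0=0$, $g$ is the identity and $y$ is a
uniform sign with sample mean $\bar y$. The loss is given for $z\in[-1,1]$ and
extended by clipping $z$. All assumptions of \citet{arunan} hold.

\begin{example}[Local growth is not enough]\label{ex:local}
Let $\ell(z,y)=1+\min\{(z+1)^2,z^4\}+y\max\{z,0\}$ and $\Delta^*=-1$. Then
$\ex\ge0$, and $\ex(z)=(z+1)^2$ near $\Delta^*$. If $\bar y<0$, the ERM is
$(|\bar y|/4)^{1/3}$, with excess risk $(|\bar y|/4)^{4/3}$. Since
$\PP(\bar y\le-n^{-1/2})\to\Phi(-1)>0.15$, the excess risk is at least of order
$n^{-2/3}$ with that probability. This contradicts \eqref{eq:printed} for
$\delta=0.1$ and large $n$.
\end{example}

\begin{example}[The confidence term depends on the curvature]\label{ex:tail}
Let $\ell(z,y)=1+yz+\lambda z^2$ with $\lambda=10^{-4}$, and let $\Delta^*=0$.
Then $\ex(z)=\lambda z^2$ on the whole class, and we may take $L=M=3$. If
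$\bar y\ge2\lambda$, the ERM is $-1$, with excess risk $\lambda$. By Cram\'er's
theorem this event has probability at least $e^{-(4\lambda^2+o(1))n}$, which
eventually exceeds $\delta=e^{-5\lambda^2n}$. For this $\delta$, the right side
of \eqref{eq:printed} tends to $1440\lambda^2<\lambda$.
\end{example}

\section{Proof of Theorem~\ref{thm:upper}: Upper Bound}\label{sec:upper}

All functions of $\Delta$ below are continuous, so suprema over matrices may be
taken over a countable dense set.

\subsection{Step 1: From signs to Gaussians}

\begin{lemma}[Exponential contraction]\label{lem:contraction}
Let $T$ be countable and $b:T\to\R$. Suppose that $\psi_i:T\to\R$ and
$u_i:T\to\R^d$ satisfy $|\psi_i(t)|\le\norm{u_i(t)}$ and
$|\psi_i(t)-\psi_i(t')|\le\norm{u_i(t)-u_i(t')}$ for all $t,t'\in T$. Then
\[
 \E\sup_{t}\exp\Bigl(b(t)+\kappa\sum_{i=1}^n\epsilon_i\psi_i(t)\Bigr)
 \le\E\sup_{t}\exp\Bigl(b(t)+\sum_{i=1}^n\ip{\gamma_i}{u_i(t)}\Bigr).
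\]
\end{lemma}

\begin{proof}
We can replace the summands one at a time, conditioning on the others and
absorbing them into $b$. So let $n=1$ and drop the index. The left side is the
supremum over pairs $t,t'$ of
\begin{equation}\label{eq:pair}
 \tfrac12e^{b(t)+\kappa s}+\tfrac12e^{b(t')-\kappa s'},
 \qquad s=\psi(t),\quad s'=\psi(t').
\end{equation}
Fix a pair and write $u=u(t)$, $u'=u(t')$. Choose a unit vector $v$ with
$\ip{v}{u-u'}=\norm{u-u'}$, and let $K=\{z:\ip{v}{z-u}\ge-s\}$. Multiplying the
standard Gaussian density by $e^{\ip{z}{u}-\norm{u}^2/2}$ moves its mean to $u$,
and likewise for $u'$. Therefore
\begin{align*}
 \E\,e^{\ip{\gamma}{u}}\one_{\gamma\in K}
 &=e^{\norm{u}^2/2}\,\Phi(s)\ \ge\ e^{s^2/2}\,\Phi(s),\\
 \E\,e^{\ip{\gamma}{u'}}\one_{\gamma\notin K}
 &=e^{\norm{u'}^2/2}\,\Phi(\norm{u-u'}-s)\ \ge\ e^{s'^2/2}\,\Phi(-s').
\end{align*}
For every real $a$, the same shift and Jensen's inequality give
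\[
 e^{a^2/2}\,\Phi(a)=\E\,e^{a\zeta}\one_{\zeta>0}
 =\tfrac12\E\,e^{a|\zeta|}\ge\tfrac12e^{\kappa a}.
\]
Hence \eqref{eq:pair} is at most
$\E\bigl[e^{b(t)+\ip{\gamma}{u}}\one_{\gamma\in K}
+e^{b(t')+\ip{\gamma}{u'}}\one_{\gamma\notin K}\bigr]$. The integrand is at most
the supremum on the right side of the lemma.
\end{proof}

\subsection{Step 2: One exponential moment}

\begin{lemma}\label{lem:moment}
Let Assumptions~\ref{a:loss} and~\ref{a:input} hold. For $\lambda>0$, put
$\eta=\lambda/(4\pi G^2)$ and
\[
 Z=\sup_{\Delta\in\R^{d\times d}}
 \Bigl\{\ex(\Delta)-\eex(\Delta)-\frac\lambda2\frob{\Delta-\Delta^*}^2\Bigr\}.
\]
Then $\E\,e^{\eta nZ}\le2^{d/2}$.
\end{lemma}

\begin{proof}
Write $H=\Delta-\Delta^*$, $b(\Delta)=-\eta n\lambda\frob{H}^2/2$ and
$a_i=LL_gx_i$. Then $\norm{a_i}\le G$, $D_i(\Delta^*)=0$ and
$|D_i(\Delta)-D_i(\Delta')|\le\norm{(\Delta-\Delta')a_i}$. Let $D_i'$ be the
excess losses on an independent copy of the sample, and let
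$W=\sum_i\gamma_ia_i^\top$. We have
\begin{align*}
 \E\,e^{\eta nZ}
 &\le\E\sup_\Delta\exp\Bigl(b+\eta\sum_i\epsilon_i(D_i'-D_i)\Bigr)\\
 &\le\E\sup_\Delta\exp\Bigl(b+2\eta\sum_i\epsilon_iD_i\Bigr)\\
 &\le\E\sup_\Delta\exp\Bigl(b+\sqrt{2\pi}\,\eta\,\ip{W}{H}\Bigr)
 \ =\ \E\exp\Bigl(\frac{\frob{W}^2}{4nG^2}\Bigr).
\end{align*}
The first line is Jensen's inequality for $\ex=\E D_i'$, together with the fact
that swapping $D_i$ and $D_i'$ preserves the joint law. The second uses
$e^{\alpha+\alpha'}\le\frac12(e^{2\alpha}+e^{2\alpha'})$. The third is
Lemma~\ref{lem:contraction} given the sample, with
$\psi_i=\sqrt{2\pi}\,\eta D_i$ and $u_i=\sqrt{2\pi}\,\eta Ha_i$. The equality
comes from completing the square.

Given the sample, the $d$ rows of $W$ are independent centered Gaussian vectors
with covariance $S=\sum_ia_ia_i^\top$. The eigenvalues $\mu_j\ge0$ of
$S/(2nG^2)$ sum to at most $\frac12$. So the last expectation, given the sample,
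equals
\[
 \prod_j(1-\mu_j)^{-d/2}\le\Bigl(1-\sum_j\mu_j\Bigr)^{-d/2}\le2^{d/2}.\qedhere
\]
\end{proof}

\subsection{Step 3: Conclusion}

Since $4\pi\log2<9$ and $8\pi<26$, Lemma~\ref{lem:moment} and the inequalities
of Markov and Jensen give
\[
 \PP\Bigl(2Z>\frac{G^2q}{\lambda n}\Bigr)\le\delta,
 \qquad \E[2Z]\le\frac{9G^2d}{\lambda n}.
\]
Every ERM has $\eex(\hat\Delta_r)\le\eex(\Delta^*)=0$, so
\[
 \ex(\hat\Delta_r)\le Z+\frac\lambda2\frob{\hat\Delta_r-\Delta^*}^2 .
\]
For (a), take $\lambda=\lambda_-$. If $\hat\Delta_r\in\U$, the last term is at
most $\frac12\ex(\hat\Delta_r)$, and so $\ex(\hat\Delta_r)\le2Z$. For (b), bound
the last term by $2\lambda R^2$ and take $\lambda=G\sqrt{q/n}/(2R)$. \qed

\subsection{Discussion of the proof}

The rank drops out because each observation sees $\Delta$ only through the
vector $\Delta x_i\in\R^d$. This gives $\E\frob{W}^2\le ndG^2$, although $W$ has
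$d^2$ entries. A covering argument in the Frobenius norm uses only
$|D_i(\Delta)-D_i(\Delta')|\le G\frob{\Delta-\Delta'}$ and loses this
information. Note that $G^2/\lambda_-$ may itself grow with $d$, as may the
constant in \eqref{eq:printed}.

\section{Proof of Theorem~\ref{thm:lower}: Lower Bound}\label{sec:lower}

Let $a=\sigma/\sqrt n$. Draw $\Delta^*$ uniformly from the matrices whose first
$r$ rows have entries $\pm a$ and whose other rows vanish. All of them have the
stated rank and norm.

Fix one of the $rd$ random positions, say $j$, and condition on the other
entries. Let $p_\pm$ be the density of the sample when $\Delta^*_j=\pm a$. The
two conditional means of $y_i$ differ by $2a(X_i)_j$. Integrating out the
responses and applying Jensen's inequality,
\[
 \int\sqrt{p_+p_-}
 =\E\exp\Bigl(-\frac{a^2}{2\sigma^2}\sum_i(X_i)_j^2\Bigr)\ge e^{-1/2}.
\]
Put $m_\pm=\int(\hat\Delta_j\mp a)^2p_\pm$. Multiply
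$2a\le|\hat\Delta_j-a|+|\hat\Delta_j+a|$ by $\sqrt{p_+p_-}$ and integrate. By
Cauchy--Schwarz,
\[
 2ae^{-1/2}\le\sqrt{m_+}+\sqrt{m_-}\le\sqrt{2(m_++m_-)}.
\]
Thus the mean squared error at position $j$ is at least $a^2/e$. Summing over
the $rd$ positions, the average of $\E\frob{\hat\Delta-\Delta^*}^2$ over the
targets is at least $\sigma^2rd/(en)$. Some target attains at least the average.
\qed

\section{Proof of Theorem~\ref{thm:rank}: Rank Selection}\label{sec:rank}

This section alone quotes two standard facts about Gaussian matrices.

\begin{enumerate}
\item[(G1)] A standard Gaussian $d\times d$ matrix $\Gamma$ has
$\E\opnorm{\Gamma}\le2\sqrt d$ \citep[Theorem~7.3.1]{vershynin}. The variance of
$\opnorm{\Gamma}$ is at most $1$ by the Gaussian Poincar\'e inequality, so
$\E\opnorm{\Gamma}^2\le5d$.
\item[(G2)] Let $A$ be a standard Gaussian $n\times m$ matrix and $K$ a closed
subset of the unit sphere of $\R^m$. Let $w=\E\max_{h\in K}\ip{z}{h}$ for a
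standard Gaussian $z\in\R^m$, and let $c_n$ be the mean length of a standard
Gaussian vector in $\R^n$. For $t>0$, we have $\min_{h\in K}\norm{Ah}\ge c_n-w-t$
with probability at least $1-e^{-t^2/2}$. This is the theorem of \citet{gordon}
combined with Gaussian concentration.
\end{enumerate}
Comparing the $\ell_2$ and $\ell_1$ norms shows that $c_n\ge\kappa\sqrt n$.

Write $\X H=(\ip{X_i}{H})_{i\le n}$. The error $\hat H=\hat\Delta_r-\Delta^*$
maximizes
\[
 Q(H)=2\ip{\xi}{\X H}-\norm{\X H}^2
\]
over $T_r-\Delta^*$. Also $\X^*\xi=\sum_i\xi_iX_i=\norm{\xi}\Gamma$, where
$\Gamma$ is standard Gaussian and independent of $\xi$. Put
$N=\opnorm{\X^*\xi}$. Since $\rank\hat H\le2k$,
\begin{equation}\label{eq:basic}
 Q(\hat H)\le2\sqrt{2k}\,N\frob{\hat H}-\norm{\X\hat H}^2,
 \qquad \E N^2\le5nd\sigma^2 .
\end{equation}
Parts (a) and (b) each follow by comparing $Q(\hat H)$ with the value of $Q$ at
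one competitor.

\paragraph{Part (a): bias and upper bound.}
The lower bound is the Eckart--Young theorem. For the upper bound, apply (G2) to
the unit matrices of rank at most $2k$. By (G1),
$w\le\sqrt{8kd}\le0.1\sqrt n$. Taking $t=0.19\sqrt n$, the event
\[
 \Omega=\bigl\{\norm{\X H}^2\ge\tfrac n4\frob{H}^2
 \text{ whenever }\rank H\le2k\bigr\}
\]
has probability at least $1-e^{-n/60}$. By \eqref{eq:basic}, the AM--GM
inequality and $\frob{\hat H}\le2R$,
\[
 Q(\hat H)\le\frac{16kN^2}{n}-\frac n8\frob{\hat H}^2+nR^2\one_{\Omega^c}.
\]
The rank-$r$ truncation of $\Delta^*$ lies in $T_r$, so
$\E Q(\hat H)\ge-n\beta_r$. Taking expectations gives (a).

\paragraph{Part (b): the ERM fits the noise.}
Choose an $r$-dimensional subspace containing the columns of $\Delta^*$. The
matrices with columns in this subspace form a linear space of dimension
$p=rd\le n$. Let $\Gamma_0$ be the orthogonal projection of $\Gamma$ onto it,
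and set
\[
 H_0=t\,\Gamma_0/\frob{\Gamma_0},\qquad t=\tfrac13\sigma\sqrt{p/n}.
\]
Then $\Delta^*+H_0\in T_r$, because $\cnorm{H_0}\le\sqrt r\,t$. Condition on
$\xi$ and rotate $\R^n$ so that $\xi$ points along the first axis. The first row
of $\X$ is then $\Gamma$, and the other rows are independent of $H_0$. Hence
\[
 \E Q(\hat H)\ge\E Q(H_0)=2t\sigma c_nc_p-t^2(p+n-1)
 \ge\Bigl(\frac4{3\pi}-\frac29\Bigr)\sigma^2p\ge\frac{\sigma^2p}5 .
\]
On the other hand, \eqref{eq:basic} and Cauchy--Schwarz give
$\E Q(\hat H)\le(40\,pn\sigma^2\,\E\frob{\hat H}^2)^{1/2}$. Thus
$\E\frob{\hat H}^2\ge\sigma^2p/(1000n)$, which is (b).

\paragraph{Part (c): the limit.}
By rotation invariance we may assume $\Delta^*=\mathrm{diag}(S,0)$, with $S$
invertible of size $r^*$. Split all matrices into the corresponding blocks, and
let $\tau=\sigma/\sqrt n$. The matrix $U_n=\hat H/\tau$ maximizes
$2\ip{\Gamma_n}{U}-\ip{U}{\Sigma_nU}$ over $C_n=(T_r-\Delta^*)/\tau$, where
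\[
 \Gamma_n=\frac{\norm{\xi}}{\sigma\sqrt n}\,\Gamma,\qquad
 \Sigma_n=\frac1n\X^*\X .
\]
The pair $(\Gamma_n,\Sigma_n)$ converges in law to $(\Gamma,I)$.

For bounded $U$ and small $\tau$, the norm constraint is inactive, and the Schur
complement formula gives
\[
 \rank(\Delta^*+\tau U)
 =r^*+\rank\bigl(U_{22}-\tau U_{21}(S+\tau U_{11})^{-1}U_{12}\bigr).
\]
Let $C=\{U:\rank U_{22}\le r-r^*\}$. It follows that every cluster point of a
sequence drawn from the sets $C_n$ lies in $C$, and that every point of $C$ is
the limit of such a sequence.

Along any deterministic sequence $(\Gamma_n,\Sigma_n)\to(\Gamma,I)$, the
maximizers are bounded, because $0\in C_n$. Their cluster points are therefore
nearest points to $\Gamma$ in $C$. By Eckart--Young, all such points have
squared norm
\[
 F(\Gamma)=\frob{\Gamma}^2-\frob{\Gamma_{22}}^2
 +\sum_{j\le r-r^*}\sigma_j(\Gamma_{22})^2 .
\]
So $\frob{U_n}^2\to F(\Gamma)$ in law, by the extended continuous mapping
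theorem applied to the largest and smallest norm of a maximizer.

On $\Omega$, the inequality $Q(\hat H)\ge0$ gives
$\frob{U_n}\le8\frob{\Gamma_n}$, whose fourth moment is bounded in $n$. The
event $\Omega^c$ contributes at most $4R^2\tau^{-2}e^{-n/60}\to0$ to
$\E\frob{U_n}^2$. Hence $\E\frob{U_n}^2\to\E F(\Gamma)$, which is (c). \qed

\section{Related Work}\label{sec:related}

\subsection{Theory of LoRA}

The setting and the three questions come from \citet{arunan}, the closest
earlier work. \citet{kratsios} prove generalization bounds for asymmetric
randomized adapters. \citet{nguyen} apply Maurer's inequality to obtain a
uniform generalization bound for LoRA.

\subsection{Fast rates}

The classical route from quadratic growth to a fast rate combines chaining with
peeling \citep[Theorem~5.52 and Corollary~5.53]{vdv} or with a fixed-point
argument \citep{bbm}. \citet{zekhnini} give a recent finite-sample treatment of
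nonconvex risks by chaining and peeling. They also use the standard compactness
gap that appears in Remark~\ref{rem:upper}. A single net with Hoeffding's
inequality avoids chaining, but it still needs a covering estimate and leaves
the factors $r$ and $\log n$. Localizing by subtracting a quadratic is the
method of \citet{lrs}; see \citet{kanade} for exponential tail bounds of this
type.

\subsection{Contraction inequalities}

Treating one sign at a time, and thereby reducing to two points, is the method
of \citet[Theorem~4.12]{lt} and \citet{mz}. \citet{maurer} proves the
first-moment version of Lemma~\ref{lem:contraction}, with the same constant.
\citet[Theorem~E.1]{lei} prove a vector contraction inequality inside a convex
nondecreasing function. \citet{mourtada} proves a related comparison for the
Wills functional, which is an exponential moment of an offset Gaussian supremum.
Our half-space is the Neyman--Pearson test between two Gaussian means.

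\subsection{Low-rank estimation}

The order $rd/n$ in trace regression is classical \citep{cp,rt}, and our proof
of Theorem~\ref{thm:rank}(a) is the usual restricted-isometry argument.
Section~\ref{sec:lower} is the hypercube method of \citet{assouad}, applied to
$rd$ coordinates where the warm-up in \citet{arunan} uses $r$. Fixing the column
space to obtain a linear submodel appears in \citet{cp}, and \citet{law} analyze
rank-constrained least squares through such submodels. Part (c) follows the
tangent-cone method of \citet{chernoff} and \citet{geyer}.

\section{Discussion and Open Questions}\label{sec:discussion}

\subsection{Scope}

Trace regression has unbounded matrix inputs and a loss that is not Lipschitz,
so it does not satisfy Assumptions~\ref{a:loss} and~\ref{a:input}. There is thus
no conflict between the rank-free Theorem~\ref{thm:upper} and the lower bounds.
The matching pair is Theorem~\ref{thm:lower} and Theorem~\ref{thm:rank}(a),
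which give the minimax order $\sigma^2rd/n$ over $T_r$ for large $n$. We have
not revisited the supplementary claims of \citet{arunan} on nuclear-norm
penalization or on lower bounds for nonlinear models.

\subsection{Open questions}

\begin{enumerate}
\item Is $G^2d/(\lambda_-n)$ the minimax order under
Assumptions~\ref{a:loss}--\ref{a:growth} with $\U\supseteq T_r$, or can another
estimator do better?
\item For which nonlinear $g$ does the risk of the ERM grow linearly in $r$
beyond $r^*$?
\end{enumerate}

\end{document}
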